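# Short Elementary Proofs of the Guarantees for Decentralized Data Fusion and Active Sensing with Mobile Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

The decentralized data fusion and active sensing (D²FAS) algorithm of Chen et al. (2012) has two guarantees: its predictions equal those of a centralized sparse Gaussian process model, and the walks it selects have nearly maximal entropy. This paper gives shorter, self-contained proofs of both at full strength. We obtain the first by computing one matrix product and using it twice. We obtain the second from the permutation expansion of the determinant, because no permutation moves exactly one point. The matrix inversion lemma, the spectral estimates, and the imported log-determinant theorem of the original proofs are no longer needed. The same argument also yields a smaller bound on the entropy loss.

## 1 Introduction

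Mobile sensors that monitor a road network must combine their measurements and decide where to drive next. Both tasks become expensive for a central processor as the data and the fleet grow. In the D²FAS algorithm of Chen et al. (2012), the sensors exchange fixed-size summaries in place of raw data, and they plan in small groups in place of a joint search.

How much mathematics is needed to show that these two shortcuts are safe? We consider them in turn, along with the earlier arguments.

**Data fusion.** Chen et al. (2012, Theorem 1) show that the summaries reproduce the *partially independent training conditional* (PITC) approximation of Quiñonero-Candela and Rasmussen (2005). Their proof expands an inverse by the matrix inversion lemma, simplifies it, and then treats the mean and covariance separately. Chen et al. (2013) reuse this proof for parallel machines. The underlying algebra is the classical passage between the function-space and weight-space forms of regression. The shortest treatment we know is that of Rasmussen and Williams (2006, Section 2.1.2), who use the push-through identity (see Henderson and Searle, 1981) for the mean and the inversion lemma for the covariance.

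Our proof also uses the push-through idea, which is not ours. We arrange it so that one computation settles both the mean and the covariance (Section 3).

**Active sensing.** Chen et al. (2012, Theorem 2) bound the entropy lost by planning in groups. They bound the entries of a normalized covariance matrix, pass through its operator norm to its spectral radius, and invoke a determinant approximation theorem of Ipsen and Lee (2003). That theorem contains the main difficulty, which is to show that the error is of second order in the neglected covariances. For perturbed diagonal matrices, second-order bounds go back at least to Ostrowski (1937). Brent et al. (2014) prove a sharp lower bound using the trace-logarithm series and Gelfand's spectral radius formula.

We observe that the entry bounds already suffice. Estimating the determinant term by term, an old device, gives the required constant without any reference to eigenvalues (Section 4).

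The algorithm and Theorems 1 and 2 below are due to Chen et al. (2012). Our contributions are:

- Deriving the equivalence to PITC from a single matrix product (Section 3 and Appendix A);
- Proving the active sensing guarantee by counting permutations, which also improves its bound (Section 4 and Appendix B);
- Identifying the steps of the earlier proofs that become unnecessary (Section 5).

## 2 Gaussian Process Regression

Let $V$ be a finite set of road segments, and model their measurements $\{Z_s\}_{s\in V}$ as a *Gaussian process* (GP). For lists $B,B'$ of segments, write $\mu_B$ for the prior mean of $Z_B$ and $\Sigma_{BB'}$ for the prior covariance of $Z_B$ with $Z_{B'}$. Fix a *support set* $U\subset V$ and put

$$\Gamma_{BB'}\triangleq\Sigma_{BU}\Sigma_{UU}^{-1}\Sigma_{UB'},\qquad \Sigma_{BB|U}\triangleq\Sigma_{BB}-\Gamma_{BB}.$$

The latter is the conditional covariance of $Z_B$ given $Z_U$, so it is positive semidefinite.

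There are $K$ sensors, and sensor $k$ has observed values $z_{D_k}$ on segments $D_k$. Let $D$ list $D_1,\ldots,D_K$ in order, and let $\Lambda$ be block-diagonal with blocks $\Sigma_{D_kD_k|U}$. The algorithm inverts $\Sigma_{UU}$ and each $\Sigma_{D_kD_k|U}$, so these covariance matrices are taken to be invertible and are therefore positive definite.

## 3 Decentralized Data Fusion

Each sensor compresses its data to a vector and a matrix indexed by $U$, and the results are added.

**Definition 1 (Local Summary).** Sensor $k$ broadcasts

$$\dot z_U^k\triangleq\Sigma_{UD_k}\Sigma_{D_kD_k|U}^{-1}(z_{D_k}-\mu_{D_k}),\qquad \dot\Sigma_{UU}^k\triangleq\Sigma_{UD_k}\Sigma_{D_kD_k|U}^{-1}\Sigma_{D_kU}.$$

**Definition 2 (Global Summary).** From these broadcasts, every sensor forms

$$\ddot z_U\triangleq\sum_{k=1}^K\dot z_U^k,\qquad \ddot\Sigma_{UU}\triangleq\Sigma_{UU}+\sum_{k=1}^K\dot\Sigma_{UU}^k.$$

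Both $\ddot\Sigma_{UU}$ and $\Gamma_{DD}+\Lambda$ are invertible, since each is a positive definite matrix plus a positive semidefinite one.

**Theorem 1 (Chen et al., 2012).** *Let $Y$ be any set of unobserved segments.*

**A.** *From the global summary, all sensors obtain the same prediction $\mathcal N(\overline\mu_Y,\overline\Sigma_{YY})$, where*

$$\overline\mu_Y\triangleq\mu_Y+\Sigma_{YU}\ddot\Sigma_{UU}^{-1}\ddot z_U,\qquad \overline\Sigma_{YY}\triangleq\Sigma_{YY}-\Sigma_{YU}\big(\Sigma_{UU}^{-1}-\ddot\Sigma_{UU}^{-1}\big)\Sigma_{UY}.$$

**B.** *This is the centralized PITC prediction:*

$$\overline\mu_Y=\mu_Y+\Gamma_{YD}(\Gamma_{DD}+\Lambda)^{-1}(z_D-\mu_D),\tag{1}$$

$$\overline\Sigma_{YY}=\Sigma_{YY}-\Gamma_{YD}(\Gamma_{DD}+\Lambda)^{-1}\Gamma_{DY}.\tag{2}$$

Part A holds by construction, since its formulas involve only shared quantities. Appendix A proves Part B.

*Remark.* The inverse in (1) and (2) occurs only inside the gain matrix $\Gamma_{YD}(\Gamma_{DD}+\Lambda)^{-1}$. We check by multiplication that the sensors use this same gain, and the check itself supplies the covariance formula.

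## 4 Decentralized Active Sensing

Sensor $k$ chooses a walk $w_k$ from the set $W_k$ of walks of length $L$ that start at its position. The unobserved segments on $w_k$ form a set $Y_{w_k}$ of size at most $L$. For a joint walk $w=(w_1,\ldots,w_K)$, let $Y_w$ list $Y_{w_1},\ldots,Y_{w_K}$ in order.

For planning, Chen et al. (2012, Sections 4 and 5.1) treat $Z_{D_1},\ldots,Z_{D_K},Z_{Y_{w_1}},\ldots,Z_{Y_{w_K}}$ as conditionally independent given $Z_U$. Their predictive covariance for a joint walk, which they write as $\overline\Sigma_{Y_wY_w}$, is

$$\overline\Sigma_w\triangleq\operatorname{diag}\big(\Sigma_{Y_{w_k}Y_{w_k}|U}\big)_{k=1}^K+\Sigma_{Y_wU}\ddot\Sigma_{UU}^{-1}\Sigma_{UY_w}.\tag{3}$$

This matrix is positive semidefinite. As its block form requires, a segment on the walks of several sensors has a row for each of them. The centralized plan $w^*$ maximizes the entropy

$$\overline{\mathbb H}[Z_{Y_w}]\triangleq\tfrac12\log\big((2\pi e)^{|Y_w|}\det\overline\Sigma_w\big),$$

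where an empty determinant equals $1$. The decentralized plan ignores weak covariances between sensors.

**Definition 3 (Coordination Graph).** Fix $\varepsilon>0$. Distinct sensors $k,k'$ are adjacent if

$$\big|\Sigma_{sU}\ddot\Sigma_{UU}^{-1}\Sigma_{Us'}\big|>\varepsilon$$

for some $s\in\bigcup_{w_k\in W_k}Y_{w_k}$ and $s'\in\bigcup_{w_{k'}\in W_{k'}}Y_{w_{k'}}$.

Let $\mathcal V_1,\ldots,\mathcal V_{\mathcal K}$ be the connected components of this graph, and let $\kappa\triangleq\max_n|\mathcal V_n|$. Write $\overline\Sigma_{w,n}$ for the diagonal block of $\overline\Sigma_w$ belonging to $\mathcal V_n$. It has order at most $L\kappa$ and depends only on the walks of the sensors in $\mathcal V_n$. Keeping only these blocks gives

$$\widehat\Sigma_w\triangleq\operatorname{diag}\big(\overline\Sigma_{w,n}\big)_{n=1}^{\mathcal K},\qquad \widehat{\mathbb H}[Z_{Y_w}]\triangleq\tfrac12\log\big((2\pi e)^{|Y_w|}\det\widehat\Sigma_w\big).$$

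In D²FAS, each component maximizes the entropy of its own block. Since $\widehat{\mathbb H}$ is the sum of these entropies, the resulting joint walk $\widehat w$ maximizes $\widehat{\mathbb H}$.

Finally, let

$$\xi\triangleq\max_{w,n,i,i'}\Big|\big[\overline\Sigma_{w,n}^{\,-1}\big]_{ii'}\Big|,\qquad \theta\triangleq\big(K^{1.5}L^{2.5}\kappa\xi\varepsilon\big)^2.$$

As in the original statement, the definition of $\xi$ presupposes that the blocks are invertible. Hence $\det\widehat\Sigma_w>0$.

**Theorem 2 (Performance Guarantee; Chen et al., 2012).** *If $\theta<1$, then*

$$\overline{\mathbb H}[Z_{Y_{w^*}}]-\overline{\mathbb H}[Z_{Y_{\widehat w}}]\le\frac12\log\frac1{1-\theta}.$$

Appendix B proves this theorem.

*Remark 1.* The two objectives differ by half the log-determinant of $\widehat\Sigma_w^{-1}\overline\Sigma_w$. This matrix has ones on its diagonal and small entries elsewhere. Apart from the leading $1$, every term of its determinant contains at least two small factors, which is why the loss is quadratic in $\varepsilon$.

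*Remark 2.* The proof gives more. If $KL^2\kappa\xi\varepsilon\le1/2$, then

$$\overline{\mathbb H}[Z_{Y_{w^*}}]-\overline{\mathbb H}[Z_{Y_{\widehat w}}]\le\frac12\log\frac1{1-2\theta/(KL)}.\tag{4}$$

For $KL\ge4$, this hypothesis is weaker than $\theta<1$, and the bound is smaller than that of Theorem 2.

## 5 Comparison with Earlier Proofs

### 5.1 Data Fusion

The original proof applies the inversion lemma and then runs three further chains of equalities, for the gain, the mean, and the covariance. The textbook argument needs two identities, one for the mean and one for the covariance. Appendix A needs only the product (6) and quotes no matrix identity. The saving over the textbook argument is modest, as that argument is already short.

### 5.2 Active Sensing

The larger simplification is in Theorem 2. We keep the first and last steps of the original proof, namely the entrywise estimate and the comparison of $w^*$ with $\widehat w$. Between them, the original proof needs:

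- two norm inequalities, to bound the spectral radius $\rho$ of $\widehat\Sigma_w^{-1}\overline\Sigma_w-I$;
- the Hadamard–Fischer inequality $\det\overline\Sigma_w\le\det\widehat\Sigma_w$;
- the reverse inequality $\det\overline\Sigma_w\ge(1-|Y_w|\rho^2)\det\widehat\Sigma_w$.

The last two are quoted from Ipsen and Lee. Their analysis (Theorem 2.1 of the arXiv version, stated there in exponential form) uses the reality of the spectrum, the trace-logarithm formula, and two-sided bounds on the logarithm. In Appendix B, one count of permutations replaces all three items, and it does not even use symmetry.

One could also combine the Hadamard–Fischer inequality with Corollary 3 of Brent et al. (2014). That route gives a somewhat better constant than (4), but it again imports the determinant estimates.

## 6 Conclusion

Both guarantees of D²FAS follow from direct computation: one matrix product for data fusion and one count of permutations for active sensing. The second argument uses the covariance model only through bounds on the block sizes, the inverse blocks, and the discarded entries. It therefore applies to any Gaussian maximum-entropy planner that drops small covariances between groups.

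## A Proof of Theorem 1B

Since $\Lambda$ is block-diagonal, Definitions 1 and 2 say that

$$\ddot z_U=\Sigma_{UD}\Lambda^{-1}(z_D-\mu_D),\qquad \ddot\Sigma_{UU}-\Sigma_{UU}=\Sigma_{UD}\Lambda^{-1}\Sigma_{DU}.\tag{5}$$

Put $G\triangleq\Sigma_{YU}\ddot\Sigma_{UU}^{-1}\Sigma_{UD}\Lambda^{-1}$, so that $\overline\mu_Y=\mu_Y+G(z_D-\mu_D)$. For any list $B$ of segments, (5) gives

$$G\,\Gamma_{DB}=\Sigma_{YU}\ddot\Sigma_{UU}^{-1}\big(\ddot\Sigma_{UU}-\Sigma_{UU}\big)\Sigma_{UU}^{-1}\Sigma_{UB}=\Sigma_{YU}\big(\Sigma_{UU}^{-1}-\ddot\Sigma_{UU}^{-1}\big)\Sigma_{UB}.\tag{6}$$

For $B=D$, the right side is $\Gamma_{YD}-G\Lambda$. Hence $G=\Gamma_{YD}(\Gamma_{DD}+\Lambda)^{-1}$, which proves (1). For $B=Y$, the right side is $\Sigma_{YY}-\overline\Sigma_{YY}$, which then proves (2). ∎

## B Proof of Theorem 2

Put $N\triangleq KL$, $\eta\triangleq L\kappa\xi\varepsilon$, and $\beta\triangleq\sum_{j=2}^N(N\eta)^j$. Then $\theta=N(N\eta)^2$. The hypothesis $\theta<1$ gives $N\eta<1$, so each term of $\beta$ is at most $(N\eta)^2$. Hence $\beta\le\theta<1$.

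**The entries.** For any joint walk $w$, let $R_w\triangleq\widehat\Sigma_w^{-1}\overline\Sigma_w$, a matrix of order $m\le N$. Its diagonal blocks are identity matrices. By (3) and Definition 3, the entries of $\overline\Sigma_w$ between different components have absolute value at most $\varepsilon$. Each entry of $R_w$ outside the diagonal blocks is therefore a sum of at most $L\kappa$ products, each of absolute value at most $\xi\varepsilon$. So $R_w$ has unit diagonal, and its other entries have absolute value at most $\eta$.

**The determinant.** In the expansion

$$\det R_w=\sum_{\sigma\in S_m}\operatorname{sgn}(\sigma)\prod_{i=1}^m[R_w]_{i\sigma(i)},$$

the identity contributes $1$, and no permutation moves exactly one point. A permutation that moves exactly $j\ge2$ points contributes at most $\eta^j$ in absolute value. It is specified by choosing those $j$ points and permuting them without a fixed point. By inclusion–exclusion (de Montmort's derangement formula; Stanley, 2012, Example 2.2.1), the number of such permutations is

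$$\binom mj\,j!\left(\frac1{2!}-\frac1{3!}+\cdots+\frac{(-1)^j}{j!}\right)\le\frac{N^j}{2}.$$

Summing over $j$ gives

$$|\det R_w-1|\le\beta/2\qquad\text{for every } w.\tag{7}$$

In particular, $\det R_w>0$.

**The walks.** We have $\overline{\mathbb H}[Z_{Y_w}]=\widehat{\mathbb H}[Z_{Y_w}]+\frac12\log\det R_w$, and $\widehat w$ maximizes $\widehat{\mathbb H}$. So (7) yields

$$\overline{\mathbb H}[Z_{Y_{w^*}}]-\overline{\mathbb H}[Z_{Y_{\widehat w}}]\le\frac12\log\frac{\det R_{w^*}}{\det R_{\widehat w}}\le\frac12\log\frac{1+\beta/2}{1-\beta/2}\le\frac12\log\frac1{1-\beta}.\tag{8}$$

The last step uses $(1+\beta/2)(1-\beta)\le1-\beta/2$. Since $\beta\le\theta$, the theorem follows. ∎

*Proof of (4).* The derivation of (8) used only $\beta<1$. If $N\eta=KL^2\kappa\xi\varepsilon\le1/2$, the geometric series gives $\beta\le2(N\eta)^2=2\theta/(KL)\le1/2$. Substituting this into (8) gives (4). ∎
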